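# Arithmetic Progressions Govern the Fourier Norm Bound of Single-Layer Quantum Fourier Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mhiri et al. proved that the Fourier coefficients of a quantum model with observable $O$ satisfy $\sum_\omega|c_\omega|^2\le\|O\|_\infty^2$ at all parameter values. We ask how far this bound can be improved for a given encoding. Let $\gamma$ be the largest constant such that $|c_0|^2+(1+\gamma)\sum_{\omega\ne0}|c_\omega|^2\le\|O\|_\infty^2$ for all trainable unitaries and observables. For every single layer of commuting encoding Hamiltonians, we prove that $\gamma$ lies between constant multiples of $1/(k\log^2k)$ and $1/k$, where $k$ is the length of the longest arithmetic progression among the eigenvalues. An example shows that one logarithm is necessary. For the ternary exponential encoding at any depth, and for a single Golomb layer, $\gamma=1$. Frequency redundancy does not determine $\gamma$: we construct two $n$-qubit encodings with identical spectra and redundancies, one with $\gamma=1$ and the other with $\gamma=\mathcal O(2^{-n/2})$.

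## 1 Introduction

A parameterized quantum circuit that receives its input through Hamiltonian evolution computes a finite Fourier series [2]. Much work on encodings has aimed at enlarging the set of frequencies, as the exponential [3] and Golomb [4] encodings do.

Mhiri et al. [1] showed that the encoding also constrains the coefficients. For a single layer between two 2-designs, the variance of a non-constant coefficient is proportional to the *redundancy* of its frequency, the number of eigenvalue pairs that produce it. They stress that this describes random parameters and need not describe a trained model. Their coefficient bound for arbitrary parameters is the Fourier Norm Bound [1, Theorem 4],

$$\sum_\omega|c_\omega|^2\le\|O\|_\infty^2 .\tag{1}$$

The encoding does not appear in Eq. (1). A constant model attains equality, so any improvement must concern the non-constant part. For a measurement with outcomes $\pm1$, the difference between the two sides is the shot noise averaged over inputs. Improving Eq. (1) therefore limits how reliably a model can output a label that depends on its input.

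In this work, we show that for a single layer the best improvement is set, up to logarithmic factors, by the length $k$ of the longest arithmetic progression among the encoding eigenvalues. A ladder of $k$ equally spaced levels supports a balanced classifier with single-shot error $\mathcal O(1/k)$. Our main result is the converse: an error $\varepsilon$ requires a ladder with about $1/\varepsilon$ levels, up to logarithms, however large or redundant the spectrum is.

Section 2 gives the definitions, and Section 3 states the results. Section 4 discusses their consequences and limitations, and Section 5 concludes. All proofs are in the appendices.

### Related Work

Since [1], redundancy has been connected to spectral bias in training [5], and its asymptotics and design have been studied in [6]. Sulimov and Lehmann [7] give worst-case ceilings on individual coefficients for Pauli encodings applied to a product state. We treat the joint weight of all coefficients, with arbitrary eigenvalues and input states. Recio-Armengol, Eisert and Meyer [8] bound the error of single-shot classifiers through trace distances and continuity in the input. Continuity estimates weaken as the eigenvalues grow, whereas our bounds do not depend on their size.

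The closest inequality that we know comes from equilibration theory. For one layer, the bound of Short and Farrelly [9] gives
$$\sum_{\omega\ne0}|c_\omega|^2\le r\,\|O\|_\infty^2\sum_\lambda p_\lambda^2 ,$$
where $r$ is the largest redundancy of a nonzero frequency and the $p_\lambda$ are the populations of the eigenspaces. This improves on Eq. (1) only when $\sum_\lambda p_\lambda^2<1/r$, which a trained state need not satisfy. Arithmetic progressions in spectra also appear in the work of Basso et al. [10], on the different problem of comparing spectral gaps of Davies generators.

Several of our tools are known. Lemma 1 is a form of the near-optimality of the pretty good measurement [11]. The subadditivity in Lemma 3 is analogous to that of rotation sensitivity in Kindler and O'Donnell [12], and dyadic dilations of invariant metrics are used by Austin, Naor and Valette [13]. Lemma 4 is standard chaining. The ladder construction uses the sine state of phase estimation [14]. Theorem 4(b) uses the classical fact that $A+B$ and $A-B$ have the same multiset of differences [15].

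## 2 Framework

### 2.1 Quantum Fourier model

We consider models
$$f(x)=\langle0|U(x)^\dagger O\,U(x)|0\rangle,\qquad U(x)=W^{L+1}S^L(x)W^L\cdots S^1(x)W^1,$$
with $x\in\mathbb R^D$. As in [1], the encoding Hamiltonians within each layer commute. Hence
$$S^l(x)=\sum_{\lambda\in\Lambda_l}e^{-i\lambda\cdot x}\,\Pi^l_\lambda ,$$
where $\Lambda_l\subset\mathbb R^D$ is the finite set of distinct joint eigenvalues and the $\Pi^l_\lambda$ are the eigenprojectors. We assume $|\Lambda_l|\ge2$, and we drop the index $l$ when $L=1$.

The *encoding* is the list $S^1,\dots,S^L$. A *model* for it is any choice of ancillas, unitaries $W^l$ and Hermitian observable $O$. Mixed states and input-independent channels are included by dilation. With $\Omega_l=\Lambda_l-\Lambda_l$ and $\Omega=\Omega_1+\dots+\Omega_L$, we have
$$f(x)=\sum_{\omega\in\Omega}c_\omega e^{i\omega\cdot x}.$$

For $L=1$, the redundancy $|R(\omega)|$ counts the ordered pairs of eigenvalues that differ by $\omega$. Eigenvalues are counted with their multiplicity, ignoring ancillas.

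**Definition 1 (Progression Length).** The progression length $k\ge2$ of an encoding is the largest number of terms in a progression $\lambda,\lambda+\omega,\lambda+2\omega,\dots$, with $\omega\ne0$, that is contained in one of the sets $\Lambda_l$.

**Definition 2 (Non-Resonant Encoding).** An encoding is non-resonant if every $\omega\in\Omega$ has a unique representation $\omega_1+\dots+\omega_L$ with $\omega_l\in\Omega_l$.

Every single-layer encoding is non-resonant. A Golomb layer has no repeated nonzero difference, so it has $k=2$.

The exponential encoding uses each of the rotations $e^{-i3^jx\sigma/2}$, $0\le j<nL$, once, with one rotation per qubit in each layer. It is non-resonant because balanced ternary expansions are unique. Up to a shift, its eigenvalues have only the ternary digits 0 and 1, so it also has $k=2$.

### 2.2 Worst-case expressivity measure

We write $P=\sum_{\omega\ne0}|c_\omega|^2$ for the variance of $f$ over inputs. We write $N$ for the average shot noise, that is, the constant Fourier coefficient of $x\mapsto\langle O^2\rangle_x-f(x)^2$. For integer frequencies, both are averages over uniform $x\in[0,2\pi)^D$.

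**Definition 3 (Norm Gap).** The norm gap of an encoding is the largest $\gamma$ such that all of its models satisfy
$$|c_0|^2+(1+\gamma)P\le\|O\|_\infty^2 .$$

Eq. (1) says that $\gamma\ge0$. Any two distinct eigenvalues give a model $f(x)=\cos(\omega\cdot x)$ with $\|O\|_\infty=1$, so $\gamma\le1$.

## 3 Main Results

### 3.1 A single encoding layer

For an integer $\ell\ge2$, let $J_\ell=\lceil\log_2(\ell+1)\rceil$.

**Theorem 1 (Norm gap of a single layer).** *Every single-layer encoding with progression length $k$ satisfies*
$$\frac1{17\,k\,J_k^2}\le\gamma\le\frac{4\pi}{k+1}.$$
*More generally, fix a model and an integer $\ell\ge2$. Let $w_\ell$ be the weight of $W^1|0\rangle$ on the eigenvalues that lie on no $(\ell+1)$-term progression in $\Lambda$. Then*
$$\|O\|_\infty^2-\sum_\omega|c_\omega|^2\ \ge\ \frac{w_\ell\,P}{17\,\ell\,J_\ell^2}.\tag{2}$$

Neither bound involves the number of qubits, the input dimension or the size of the spectrum. Eq. (2) also describes the models that come close to equality in Eq. (1). If $P$ is not small, most of their state must lie on long progressions. The proof is in Appendix B.1.

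The next theorem shows that $k$ does not determine $\gamma$ up to a constant factor.

**Theorem 2 (A logarithm is necessary).**

*(a) Consider a single layer of rotations $e^{-ix_i\sigma/2}$ on distinct qubits, in which the most frequently used feature appears $k-1$ times. Its progression length is $k$, and $\gamma\ge1/(4k+2)$.*

*(b) For an odd prime $q$, let $\Lambda=\{\lambda\in\mathbb Z:0<\lambda<q(q-1),\ q\nmid\lambda\}$. This layer has $k=q-1$ and $\gamma=\mathcal O(1/(k\log k))$.*

Thus Pauli layers have $\gamma=\Theta(1/k)$ in every input dimension. A long ladder with periodically missing levels has a gap smaller by a logarithm. The proof is in Appendix B.2.

### 3.2 Non-resonant encodings of any depth

Define
$$h_k=\max_p\sum_{j=1}^{k-1}\frac{2p_jp_{j+1}}{p_j+p_{j+1}},$$
where $p$ ranges over probability vectors of length $k$ and $0/0=0$. We have $h_2=1/2$ and
$$2\cos\frac\pi{k+1}-1\le h_k\le\cos\frac\pi{k+1}.\tag{3}$$

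**Theorem 3 (Optimal signal-to-noise ratio).** *Consider a non-resonant encoding with $L$ layers and progression length $k$. Every model satisfies*
$$P\le\frac{h_k}{1-h_k}\,N ,$$
*and some model with $P>0$ attains equality. Moreover,*
$$\max\Big\{\frac1{h_k}-1,\ \frac1{17\,L\,k\,J_k^2}\Big\}\le\gamma\le\frac{4\pi}{k+1}.$$

The best ratio $P/N$ is therefore exactly that of one $k$-level ladder, and it has order $k^2$. This alone gives a norm gap of order only $1/k^2$. Theorem 1 gains a further factor of almost $k$ because a bounded model near equality in Eq. (1) must be almost two-valued.

**Corollary 1 (Sharp norm bound without three-term progressions).** *A non-resonant encoding has $\gamma=1$ if and only if $k=2$. In particular, for the exponential encoding at any width and depth, and for a single Golomb layer, every model satisfies*
$$|c_0|^2+2\sum_{\omega\ne0}|c_\omega|^2\le\|O\|_\infty^2 ,$$
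*and the factor 2 is optimal.*

These encodings offer exponentially many frequencies, but their largest output variance equals that of one rotation on one qubit. Both statements are proved in Appendix B.3.

### 3.3 Bounds in terms of redundancy

**Theorem 4 (What redundancy determines).**

*(a) Every single-layer encoding satisfies $\gamma\ge1/(8r+6)$, where $r=\max_{\omega\ne0}|R(\omega)|$. This is optimal up to a constant factor: Pauli rotations with scalings $1,2,\dots,2^{n-1}$ have $r=2^n-1$ and $\gamma\le4\pi/(r+2)$.*

*(b) For every even $n\ge2$, there are diagonal 4-local Hamiltonians $H_+$ and $H_-$ on $n$ qubits, with integer eigenvalues of $\mathcal O(n)$ bits, that have the same spectrum $\Omega$ and the same redundancy at every frequency. As single-layer encodings, they satisfy*
$$\gamma(H_+)=1,\qquad\gamma(H_-)\le4\pi\,2^{-n/2}.$$

The two Hamiltonians in (b) differ only by the sign of the input on half of the qubits. Between 2-designs, the formula of [1] gives them equal variances, coefficient by coefficient. Yet one has the largest possible norm gap and the other an exponentially small one. The proof is in Appendix B.4.

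## 4 Discussing the Constraints

### 4.1 Impact on single-shot classification

Suppose that $\Omega\subset\mathbb Z^D$ and that $x$ is uniform on $[0,2\pi)^D$. Let $s(x)\in\{\pm1\}$ be a labelling with mean zero, predicted by one measurement with outcomes $\pm1$. The error probability is $(1-\mathbb E[sf])/2$. Since $(\mathbb E[sf])^2\le P\le1/(1+\gamma)$, we get
$$\Pr[\text{error}]\ge\frac12\Big(1-\frac1{\sqrt{1+\gamma}}\Big)\ge\frac\gamma7 .$$

With the exponential encoding, every model therefore has single-shot error above 14.6% on every balanced labelling, at any width and depth. For a single layer, the error is at least $1/(119\,kJ_k^2)$. Conversely, measuring $(\mathbb 1\pm O)/2$ in the construction of Appendix B.1 achieves error at most $\pi/(2k+2)$ on one balanced labelling.

### 4.2 Limitations of the framework

For single layers, the smallest norm gap at progression length $k$ lies between the orders $1/(k\log^2k)$ and $1/(k\log k)$. We do not determine which is correct. For non-resonant encodings of unbounded depth, we locate $\gamma$ only between the orders $1/k^2$ and $1/k$.

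Non-resonance cannot be dropped from Theorem 3. The Hamiltonians $A$ and $-B$ of Appendix B.4 each have progression length 2. Applied one after the other to the same register, they produce a ladder with $2^{n/2}$ levels.

The lower bounds on $\gamma$ apply to every ansatz, while the upper bounds use unrestricted unitaries and observables. The consequences for classification concern one shot and uniform inputs over a full period. They do not exclude accurate classification with repeated shots or on well-separated data.

## 5 Conclusion

For a single encoding layer, the Fourier Norm Bound can be strengthened by a factor $1+\gamma$ on the non-constant coefficients, where $\gamma$ is $1/k$ up to logarithmic factors. For the exponential encoding, the optimal factor is exactly 2 at every depth. Redundancy counts equal eigenvalue gaps and governs models with 2-design layers. The norm gap depends on whether those equal gaps join end to end. The exact power of the logarithm and the norm gap of general resonant encodings remain open.

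## A Appendix: Preliminaries

### A.1 Reduction to a torus

The additive group generated by $\Lambda_l$ is finitely generated and torsion-free, so it is isomorphic to some $\mathbb Z^m$. Fourier coefficients, redundancies and progressions depend only on the additive relations among the eigenvalues. For one layer, we may therefore assume that $\Lambda\subset\mathbb Z^m$ and that $x$ is uniform on $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. Translating $\Lambda$ changes only a global phase.

For a non-resonant encoding, give each layer its own independent torus variable $z_l$, and call the resulting output $F(z_1,\dots,z_L)$. By non-resonance, the coefficient of $F$ at $(\omega_1,\dots,\omega_L)$ equals $c_{\omega_1+\dots+\omega_L}$. The same holds for the observable $O^2$. Hence
$$\mathbb EF=c_0,\qquad\operatorname{Var}F=P,\qquad\mathbb E\langle O^2\rangle=c_0^2+P+N .\tag{A1}$$

Every model for a single layer $S^l$ is also a model for the whole encoding. During the other layers, store the state in ancillas and feed an eigenvector to the encoding gate. Upper bounds on $\gamma$ for one layer therefore extend to the whole encoding.

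### A.2 Single-layer models and binary labellings

Let $L=1$ and $\varphi(\lambda)=\|\Pi_\lambda W^1|0\rangle\|$. Extended by zero, $\varphi$ is a nonnegative unit vector in $\ell^2(\mathbb Z^m)$. Choose unit vectors $e_\lambda$ in the eigenspaces such that $W^1|0\rangle=\sum_\lambda\varphi(\lambda)e_\lambda$. With $O_{\mu\lambda}=\langle e_\mu|W^{2\dagger}OW^2|e_\lambda\rangle$,
$$f(x)=\sum_{\mu,\lambda}\varphi(\mu)\varphi(\lambda)\,O_{\mu\lambda}\,e^{i(\mu-\lambda)\cdot x}.$$

A *labelling* is a measurable function $s:\mathbb T^m\to\{\pm1\}$. Define
$$a(\omega)=\sum_\lambda\varphi(\lambda)\varphi(\lambda+\omega),\qquad\eta_j=\sum_\omega|\hat s(\omega)|^2\big(1-a(j\omega)\big),\qquad\eta=\eta_1 .$$
Note that $0\le a(\omega)\le a(0)=1$ and $\|\varphi(\cdot+\omega)-\varphi\|^2=2(1-a(\omega))$.

**Lemma 1 (Correlation with a labelling).**

*(i) If $\|O\|_\infty\le1$, then $(\mathbb E[sf])^2\le1-\eta$ for every labelling $s$.*

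*(ii) For every labelling $s$ and every nonnegative unit vector $\varphi$ supported on $\Lambda$, some model with $\|O\|_\infty\le1$ has $\mathbb E[sf]=1-\eta$. If $\mathbb Es=0$, then $\gamma\le4\eta$.*

*Proof.* (i) We have $\mathbb E[sf]=\sum_{\mu,\lambda}\varphi(\mu)\varphi(\lambda)O_{\mu\lambda}\overline{\hat s(\mu-\lambda)}$. By Cauchy–Schwarz,
$$(\mathbb E[sf])^2\le\Big(\sum_{\mu,\lambda}\varphi(\mu)\varphi(\lambda)|O_{\mu\lambda}|^2\Big)\Big(\sum_\omega a(\omega)|\hat s(\omega)|^2\Big).$$
The second factor is $1-\eta$. The first is at most 1, because $\varphi(\mu)\varphi(\lambda)\le(\varphi(\mu)^2+\varphi(\lambda)^2)/2$ and each row and column of a contraction has norm at most 1.

(ii) Take $O_{\mu\lambda}=\hat s(\mu-\lambda)$. This matrix is a compression of multiplication by $s$ on $L^2(\mathbb T^m)$, so it is a Hermitian contraction. It gives $c_\omega=a(\omega)\hat s(\omega)$, and hence $\mathbb E[sf]=1-\eta$.

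If $\mathbb Es=0$, then $P\ge(\mathbb E[sf])^2\ge1-2\eta$. For $\eta\le1/4$ this gives $\gamma\le1/P-1\le4\eta$. For $\eta>1/4$, use $\gamma\le1$. ∎

**Lemma 2 (Rounding).** *Fix a single-layer model, $w\in[0,1]$ and $\beta>0$. If $w\operatorname{Var}s\le\beta\eta$ for every labelling $s$, then*
$$wP\le(4\beta+2)\Big(\|O\|_\infty^2-\sum_\omega|c_\omega|^2\Big).$$

*Proof.* Normalize $\|O\|_\infty=1$. Put $\delta=1-\mathbb Ef^2$ and $s=\operatorname{sign}f$, with $\operatorname{sign}0=1$. Since $|f|\le1$, we have $\mathbb E[sf]=\mathbb E|f|\ge1-\delta$. Lemma 1(i) then gives $\eta\le2\delta$.

Also $\mathbb E(s-f)^2=\mathbb E(1-|f|)^2\le\delta$, so $P\le2\operatorname{Var}s+2\delta$. Multiplying by $w$ gives $wP\le2\beta\eta+2\delta\le(4\beta+2)\delta$. ∎

The next lemma is where we use that $s$ takes only two values. For a general function, the corresponding factor would be $j^2$.

**Lemma 3 (Dilation).** *For every labelling and every integer $j\ge1$, we have $\eta_j\le j\eta$.*

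*Proof.* The function $\nu(t)=|\sum_\lambda\varphi(\lambda)e^{i\lambda\cdot t}|^2$ is a probability density for the uniform measure on $\mathbb T^m$, and $\mathbb E_{t\sim\nu}\cos(\omega\cdot t)=a(\omega)$. By Parseval's identity,
$$\Delta(t):=\Pr_x[s(x+t)\ne s(x)]=\tfrac12\sum_\omega|\hat s(\omega)|^2\big(1-\cos(\omega\cdot t)\big).$$
Therefore
$$\eta_j=2\,\mathbb E_{t\sim\nu}\,\Delta(jt).\tag{A2}$$
If $s(x+jt)\ne s(x)$, then $s$ changes in one of the $j$ steps from $x$ to $x+jt$. The union bound and translation invariance give $\Delta(jt)\le j\Delta(t)$. ∎

**Lemma 4 (A block containing a zero).** *Let $u:\mathbb Z\to\mathbb R$ vanish at some point of a block $I$ of $K=2^J$ consecutive integers. Then*
$$\sum_{y\in I}u(y)^2\le KJ\sum_{i=0}^{J-1}2^{-i}d_i^2,\qquad\text{where}\quad d_i^2=\sum_{y\in I}|u(y+2^i)-u(y)|^2 .$$

*Proof.* Halve $I$ repeatedly. Let $m_i(y)$ be the mean of $u$ on the subblock of length $2^i$ containing $y$. Then $m_0(y)=u(y)$, and $m_J$ is constant on $I$.

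The quantity $|m_i(y)-m_{i+1}(y)|$ is half the difference between the means on two adjacent subblocks of length $2^i$. By Cauchy–Schwarz, it is at most $\frac12 2^{-i/2}d_i$. Summing over $i$, once for $y$ and once for the zero of $u$, gives
$$|u(y)|\le\sum_{i<J}2^{-i/2}d_i .$$
Square this, apply Cauchy–Schwarz, and sum over $y\in I$. ∎

## B Appendix: Proofs

### B.1 Proof of Theorem 1

**Lower bound.** Put $J=J_\ell$ and $K=2^J$, so that $\ell+1\le K\le2\ell$. Fix any nonzero $\omega\in\mathbb Z^m$. Partition $\mathbb Z^m$ into lines $\lambda+\mathbb Z\omega$, and partition each line into blocks of $K$ consecutive points.

Suppose that an eigenvalue lies on no $(\ell+1)$-term progression in $\Lambda$. Then its block contains a point outside $\Lambda$, where $\varphi$ vanishes. Applying Lemma 4 to all such blocks and summing gives
$$w_\ell\le KJ\sum_{i<J}2^{-i}\|\varphi(\cdot+2^i\omega)-\varphi\|^2=2KJ\sum_{i<J}2^{-i}\big(1-a(2^i\omega)\big).$$

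For any labelling $s$, multiply by $|\hat s(\omega)|^2$ and sum over $\omega\ne0$. By Lemma 3,
$$w_\ell\operatorname{Var}s\le2KJ\sum_{i<J}2^{-i}\eta_{2^i}\le2KJ^2\eta\le4\ell J^2\eta .$$
Lemma 2 now gives Eq. (2), because $16\ell J^2+2\le17\ell J^2$. For $\ell=k$, every model has $w_k=1$, which proves the lower bound on $\gamma$.

**Upper bound.** Let $\lambda_0+j\omega$, $1\le j\le k$, be a progression in $\Lambda$. Take $\varphi(\lambda_0+j\omega)\propto\sin\frac{\pi j}{k+1}$, and let $\varphi$ vanish elsewhere. This is the top eigenvector of the adjacency matrix of a path with $k$ vertices, so $a(\omega)=\cos\frac\pi{k+1}$.

Let $s(x)=\operatorname{sign}\cos(\omega\cdot x)$, which has mean zero. If $\vartheta\in[-\pi,\pi]$ represents $\omega\cdot t$ modulo $2\pi$, then $\Delta(t)=|\vartheta|/\pi\le|\sin(\vartheta/2)|$. By Eq. (A2) and Cauchy–Schwarz,
$$\eta\le2\sqrt{\frac{1-a(\omega)}2}=2\sin\frac\pi{2(k+1)}\le\frac\pi{k+1}.$$
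Lemma 1(ii) gives $\gamma\le4\pi/(k+1)$. ∎

### B.2 Proof of Theorem 2

**(a)** Up to translation, $\Lambda$ is a box in $\mathbb Z^D$ whose longest side has $k$ points. Its progression length is $k$, and $a(k\omega)=0$ for all nonzero $\omega\in\mathbb Z^D$. Thus $\operatorname{Var}s=\eta_k\le k\eta$ by Lemma 3. Apply Lemma 2 with $w=1$ and $\beta=k$.

**(b)** The set $\Lambda$ contains $1,\dots,q-1$. A progression whose difference is not divisible by $q$ meets $q\mathbb Z$ within $q$ terms. Each residue class modulo $q$ contains at most $q-1$ points of $\Lambda$. Hence $k=q-1$.

Put $T=q(q-1)$. Let $u(\lambda)=\sin(\pi\lambda/T)$ on $[0,T]$ and $u(\lambda)=0$ elsewhere, and let
$$v(\lambda)=\ln\big(1+\operatorname{dist}(\lambda,q\mathbb Z)\big),\qquad\varphi=uv/\|uv\| .$$
Then $\varphi$ is supported on $\Lambda$. For large $q$, a constant fraction of the integers in $[T/4,3T/4]$ are at distance at least $q/4$ from $q\mathbb Z$. So $\|uv\|^2\ge c\,q^2\ln^2q$ for an absolute constant $c>0$.

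Write $\partial_jg=g(\cdot+j)-g$, so that
$$\partial_j(uv)=v(\cdot+j)\,\partial_ju+u\,\partial_jv .$$

For the first term, $u$ is $(\pi/T)$-Lipschitz with values in $[0,1]$, and $\partial_ju$ is nonzero at no more than $2T$ points. Thus $\|\partial_ju\|^2\le2T\min(1,\pi j/T)^2$. Since $v\le\ln q$,
$$\sum_{j\ge1}j^{-2}\|v(\cdot+j)\,\partial_ju\|^2=\mathcal O(\ln^2q).$$

For the second term, let $\rho$ be the smaller of the distances from $\lambda$ and $\lambda+j$ to $q\mathbb Z$. Then $|\partial_jv(\lambda)|\le\ln(1+j/(1+\rho))$. Each value of $\rho$ occurs at most four times per period. The sum of $|\partial_jv|^2$ over one period is therefore at most
$$4j\int_0^\infty\ln^2(1+1/y)\,dy=\mathcal O(j).$$
Since $\partial_jv$ depends only on $j$ modulo $q$, this sum is also $\mathcal O(q)$. The support of $u$ lies in $q-1$ periods, so
$$\sum_{j\ge1}j^{-2}\|u\,\partial_jv\|^2=\mathcal O\Big(q\sum_{j\ge1}\frac{\min(j,q)}{j^2}\Big)=\mathcal O(q\ln q).$$

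Finally, take $s(x)=\operatorname{sign}\cos x$. It has mean zero and $|\hat s(j)|\le1/|j|$, so
$$\eta\le\sum_{j\ge1}j^{-2}\|\partial_j\varphi\|^2=\mathcal O\Big(\frac1{q\ln q}\Big).$$
Lemma 1(ii) completes the proof. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

**The constant $h_k$.** For $p,p'\ge0$,
$$\frac{p+p'}2-(\sqrt p-\sqrt{p'})^2\le\frac{2pp'}{p+p'}\le\sqrt{pp'} .$$
The right inequality and the top eigenvalue of the path give the upper bound in Eq. (3). For the lower bound, take $\sqrt{p_j}$ to be the sine vector of Appendix B.1, extended by zero, and sum the left inequality over all pairs of adjacent integers.

**One layer.** Let $\chi$ be a unit vector and let $Y$ be Hermitian. Put $Y_\omega=\sum_\lambda\Pi_{\lambda+\omega}Y\Pi_\lambda$, where $\Pi_\lambda=0$ for $\lambda\notin\Lambda$. Then $S(z)^\dagger YS(z)=\sum_\omega e^{i\omega\cdot z}Y_\omega$. We claim that
$$\sum_{\omega\ne0}|\langle\chi|Y_\omega|\chi\rangle|^2\le h_k\sum_{\omega\ne0}\|Y_\omega\chi\|^2 .\tag{B1}$$

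Fix $\omega\ne0$ and define
$$p_\lambda=\|\Pi_\lambda\chi\|^2,\qquad u_\lambda=\|\Pi_{\lambda+\omega}Y\Pi_\lambda\chi\|,\qquad v_\lambda=\|\Pi_\lambda Y\Pi_{\lambda+\omega}\chi\| .$$
The term $t_\lambda=\langle\chi|\Pi_{\lambda+\omega}Y\Pi_\lambda|\chi\rangle$ satisfies both $|t_\lambda|^2\le p_{\lambda+\omega}u_\lambda^2$ and $|t_\lambda|^2\le p_\lambda v_\lambda^2$. Hence
$$|t_\lambda|^2\le\frac{2p_\lambda p_{\lambda+\omega}}{p_\lambda+p_{\lambda+\omega}}\cdot\frac{u_\lambda^2+v_\lambda^2}2 .$$

The set $\Lambda$ splits into maximal progressions of difference $\omega$, each with at most $k$ terms. By homogeneity, the first factors therefore sum to at most $h_k$. By orthogonality, $\sum_\lambda u_\lambda^2=\|Y_\omega\chi\|^2$ and $\sum_\lambda v_\lambda^2=\|Y_{-\omega}\chi\|^2$. Cauchy–Schwarz gives
$$|\langle\chi|Y_\omega|\chi\rangle|^2\le\frac{h_k}2\big(\|Y_\omega\chi\|^2+\|Y_{-\omega}\chi\|^2\big).$$
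Summing over $\omega\ne0$ proves Eq. (B1).

**All layers.** Use the independent variables of Appendix A.1. Define the states $\psi_0=|0\rangle$ and $\psi_l=S^l(z_l)W^l\psi_{l-1}$. Define the observables backwards by
$$Y^L=W^{L+1\dagger}OW^{L+1},\qquad Y^{l-1}=W^{l\dagger}(Y^l)_0W^l ,$$
where $(Y^l)_0$ is taken with the projectors of layer $l$. Put $F_l=\langle\psi_l|Y^l|\psi_l\rangle$ and $Q_l=\mathbb E\|Y^l\psi_l\|^2$.

Fix $z_1,\dots,z_{l-1}$, and apply Eq. (B1) with $\chi=W^l\psi_{l-1}$ and $Y=Y^l$. The omitted terms at $\omega=0$ are $F_{l-1}^2$ on the left and $\|Y^{l-1}\psi_{l-1}\|^2$ on the right. Parseval's identity in $z_l$, followed by averaging over the earlier variables, gives
$$\mathbb EF_l^2-\mathbb EF_{l-1}^2\le h_k(Q_l-Q_{l-1}).$$
We have $F_L=F$, $F_0=c_0$ and $Q_0\ge c_0^2$. Summing over $l$ and using Eq. (A1),
$$P\le h_k(Q_L-c_0^2)=h_k(P+N).$$
This is the claimed bound on $P$. Since $Q_L\le\|O\|_\infty^2$, it also gives $\gamma\ge1/h_k-1$.

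**Equality.** Let $e_1,\dots,e_k$ be unit eigenvectors along a progression in one layer, and bypass the other layers as in Appendix A.1. Let $p$ attain $h_k$. Prepare $\sum_j\sqrt{p_j}\,e_j$ and measure
$$O=\sum_{j<k}\frac{\sqrt{p_jp_{j+1}}}{p_j+p_{j+1}}\big(|e_j\rangle\langle e_{j+1}|+|e_{j+1}\rangle\langle e_j|\big).$$
Then $f(x)=h_k\cos(\omega\cdot x)$ and $\mathbb E\langle O^2\rangle=h_k/2$. Thus $P=h_k^2/2$ and $N=h_k(1-h_k)/2$.

**The remaining bounds on $\gamma$.** With all variables except $z_l$ fixed, $F$ is a single-layer model whose observable has norm $\|O\|_\infty$. Theorem 1 gives
$$\mathbb E\operatorname{Var}_{z_l}F\le17kJ_k^2\big(\|O\|_\infty^2-\mathbb EF^2\big).$$
Every nonzero frequency of $F$ has a nonzero component, so $P\le\sum_l\mathbb E\operatorname{Var}_{z_l}F$. This proves $\gamma\ge1/(17LkJ_k^2)$. The upper bound follows from Theorem 1 and Appendix A.1. ∎

**Proof of Corollary 1.** If $k=2$, then $1\ge\gamma\ge1/h_2-1=1$.

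If $k\ge3$, take eigenvectors $e_1,e_2,e_3$ along a progression and put $e_\pm=(e_1\pm e_3)/\sqrt2$. Prepare $(e_++e_2)/\sqrt2$ and measure
$$O=|e_2\rangle\langle e_+|+|e_+\rangle\langle e_2|+|e_-\rangle\langle e_-| .$$
Then $\|O\|_\infty=1$ and $f(x)=\cos(\omega\cdot x)+\frac12\sin^2(\omega\cdot x)$. So $P=17/32>1/2$, and $\gamma<1$. ∎

### B.4 Proof of Theorem 4

**(a)** For $\omega\ne0$, the sum defining $a(\omega)$ has at most $r$ nonzero terms. Hence $a(\omega)^2\le r\sum_\lambda\varphi(\lambda)^2\varphi(\lambda+\omega)^2$. The unordered pairs $\{\lambda,\lambda+j\omega\}$ with $j\ge1$ are all distinct, so
$$\sum_{j\ge1}a(j\omega)^2\le\frac r2 .$$
By Cauchy–Schwarz, $\sum_{j=1}^{2r}a(j\omega)\le r$, or equivalently $\sum_{j=1}^{2r}(1-a(j\omega))\ge r$.

Multiply by $|\hat s(\omega)|^2$, sum over $\omega\ne0$, and apply Lemma 3:
$$r\operatorname{Var}s\le\sum_{j=1}^{2r}\eta_j\le r(2r+1)\eta .$$
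Lemma 2 with $w=1$ and $\beta=2r+1$ gives $\gamma\ge1/(8r+6)$.

The scalings $1,2,\dots,2^{n-1}$ produce $2^n$ simple, equally spaced eigenvalues. Thus $k=2^n=r+1$, and Theorem 1 gives $\gamma\le4\pi/(r+2)$.

**(b)** Put $M=2^{n/2}$ and $T=5M^4$. For $1\le j\le M$, let
$$y_j=Tj+T^2j^2+T^3j^3+T^4j^4 .$$
On $n/2$ qubits, define $A=\operatorname{diag}(y_j)$ and $B=\operatorname{diag}(y_j-j)$. Set
$$H_\pm=A\otimes\mathbb 1\pm\mathbb 1\otimes B .$$
The index $j$ is an affine function of the bits, so both Hamiltonians are 4-local. Their eigenvalues are integers of $\mathcal O(n)$ bits.

The eigenvalue differences of $H_\pm$ are $(A_{ii}-A_{i'i'})\pm(B_{jj}-B_{j'j'})$. Exchanging $j$ and $j'$ shows that the two multisets of differences coincide. So the spectra and redundancies are equal.

The eigenvalues of $H_-$ include $A_{jj}-B_{jj}=j$ for $1\le j\le M$. Theorem 1 gives $\gamma(H_-)\le4\pi/M$.

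It remains to show that $H_+$ has no three-term progression. Suppose that
$$(y_a+y_b-b)+(y_c+y_d-d)=2(y_i+y_j-j),$$
or equivalently
$$y_a+y_b+y_c+y_d+2j=2y_i+2y_j+b+d .$$
Both sides are expansions in base $T$ whose digits are at most $4M^4<T$. Comparing digits gives $b+d=2j$. It also shows that the multisets $\{a,b,c,d\}$ and $\{i,i,j,j\}$ have the same first four power sums. By Newton's identities, these multisets are equal.

Now $b,d\in\{i,j\}$ and $b+d=2j$ force $b=d=j$, and then $a=c=i$. The three eigenvalues therefore coincide. Hence $H_+$ has $k=2$, and Corollary 1 gives $\gamma(H_+)=1$.

The eigenvalues of $H_+$ contain a translate of those of $A$ and a translate of those of $B$. So $A$ and $-B$ also have progression length 2, as used in Section 4.2. ∎
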